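\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{fact}[thm]{Fact}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\SEL}{\mathcal{SEL}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ExpTime}{\textsc{ExpTime}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\Stab}{\mathrm{Stab}}

\title{Querying Statistical $\EL$ with a binary conditional is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether all finite models of a Statistical $\EL$ ontology satisfy a given probabilistic conditional built from connected conjunctive queries. The problem is \ExpTime-complete for one answer variable and undecidable for two.
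For two variables we also find the exponent up to which the infimum of the proportion of exceptions can be approximated. An algorithm separates ``at most $\delta$'' from ``at least $4\sqrt\delta$'', but for each $\alpha\in(1/2,1)$ and all small enough $\delta$, none separates ``at most $\delta$'' from ``at least $\delta^\alpha$''.
Undecidability comes from a tiling problem. Inapproximability relies on the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests.
\end{abstract}

\section{Introduction}

Classical description logics~\cite{dlbook} state rules without exceptions, although much of our knowledge about real populations is statistical. Statistical $\EL$, due to Pe\~naloza and Potyka~\cite{PP17}, expresses such knowledge by conditionals like ``between 70\% and 80\% of employees have a manager''. Its consistency problem is in \ExpTime~\cite{BE17,LS10}, and Bednarczyk~\cite{Bed21} proved the matching lower bound. He also proposed studying query answering under conditionals. For ordinary conjunctive queries the complexity does not increase~\cite{BBR20}.

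In this note the query is itself a conditional, such as ``among the pairs $(x,y)$ with a common manager, $x$ knows $y$ in at most 75\% of cases''. In rule mining, this proportion is called the confidence of a rule~\cite{AMIE}. Working with connected queries, we show that the \ExpTime{} bound survives when the query counts elements, and that decidability is lost when it counts pairs. Our main result concerns the rate of exceptions that an ontology forces on a binary rule. Up to constants, an algorithm can place this rate between a number and its square root, and the exponent $1/2$ cannot be improved.

The closest earlier results that we know of are of two kinds. First, percentage quantifiers make the two-variable and guarded fragments undecidable~\cite{BOPT21}. There the percentages occur inside the formula and constrain its models, whereas here pairs are counted only in the query. Second, inequalities between numbers of homomorphisms are undecidable~\cite{HN11,MO25}, and two recent preprints~\cite{Bag1,Bag2} extend this to bag containment of conjunctive queries. Those problems count tuples of unbounded length, while we count pairs and determine the approximation exponent.

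\section{Preliminaries}

We refer to~\cite{dlbook} for $\EL$, $\ALC$ and ABoxes. All interpretations are finite and non-empty. For a finite graph $\Gamma$ with adjacency matrix $A_\Gamma$, the \emph{spectral radius} $\rho(\Gamma)$ is the maximum of $f^{T}A_\Gamma f$ over unit vectors $f$. It is attained at some $f\geq0$. Vectors carry the Euclidean norm and matrices the operator norm.

\subsection{Statistical $\EL$}

An \emph{$\SEL$ ontology} $\Ont$ is a finite set of conditionals $(C\mid D)[k,l]$ with $\EL$ concepts $C,D$ and rationals $0\le k\le l\le1$, written in binary. Such a conditional holds in $\I$ if $k|D^\I|\le|(C\sqcap D)^\I|\le l|D^\I|$. Negation is available through the following gadget.

\begin{fact}[\cite{Bed21}]\label{f:half}
The conditionals $(B\mid\top)[0.5,0.5]$, $(\bar B\mid\top)[0.5,0.5]$ and $(B\mid\bar B)[0,0]$ all hold iff the concept names $B$ and $\bar B$ denote complementary sets of equal size.
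\end{fact}

The \emph{type} of an element is the set of subconcepts of $\Ont$ that it satisfies. Thus $\Ont$ is a system of homogeneous linear inequalities in the numbers of elements of each type, and its models are closed under disjoint unions.

We often add \emph{clones} of elements. A clone has the concept names of its original, and two elements are joined by a role iff their originals are. Cloning preserves types.

\subsection{Query conditionals}

A \emph{conjunctive query} (CQ) $q$ is a conjunction of atoms $A(z)$ and $r(z,z')$ in which all variables other than a tuple of distinct \emph{answer variables} are existentially quantified. We write $q^\I$ for its set of answers. A tuple of clones is an answer iff the tuple of their originals is. A CQ is \emph{connected} if its role atoms form a connected graph on its variables.

A \emph{query conditional} $(p\mid q)$ consists of two CQs with the same answer variables such that $q$ and $p\wedge q$ are connected. It is \emph{unary} or \emph{binary} according to the number of answer variables. A tuple in $q^\I$ is a \emph{hit} if it lies in $p^\I$ and a \emph{miss} otherwise. If $q^\I\ne\emptyset$, then $\conf(\I)$ is the proportion of hits in $q^\I$. With $\I$ ranging over the models of $\Ont$ in which $q^\I\neq\emptyset$, put
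\[
\lo:=\inf\conf(\I),\qquad \up:=\sup\conf(\I),\qquad \err:=1-\up,
\]
where $\inf\emptyset=1$ and $\sup\emptyset=0$. We say that $\Ont$ \emph{entails} $(p\mid q)[k,l]$ if $k\le\lo$ and $\up\le l$. These are the notions of~\cite{PP17}, with queries in place of concepts.

\subsection{Known results}

\begin{proposition}[\cite{BBR20}]\label{p:bbr}
Given an $\SEL$ ontology, an $\ALC$ ABox and a Boolean CQ, one can decide in \ExpTime{} whether the CQ fails in some finite model of the ontology and the ABox.
\end{proposition}

\begin{proposition}[\cite{BCS15}]\label{p:gn}
Finite satisfiability is decidable for sentences built from relational atoms by $\wedge$, $\vee$, $\exists$ and negation of formulas with at most one free variable.
\end{proposition}

A \emph{tile} is a unit square with labelled sides. A \emph{solution} for a set of tiles is a finite rectangle filled with their copies so that touching sides have equal labels and the special label $\#$ occurs exactly on the outer boundary.

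\begin{proposition}[see \cite{GR97}]\label{p:tile}
It is undecidable whether a finite set of tiles has a solution.
\end{proposition}

\begin{proposition}[\cite{Fri08}]\label{p:fried}
For every even $d\ge4$ and all large $N$ there are $d$ permutation matrices of order $N$ whose average $H$ satisfies $\|H-E\|\le2/\sqrt d$, where $E$ has all entries equal to $1/N$.
\end{proposition}

A \emph{test} consists of the free group $F$ on a finite set $S$, a finite set $K\subseteq F$ and a family $\mathcal D$ of subsets of $K$. An \emph{$F$-set} is a finite non-empty set with a right action of $F$. A point $x$ of an $F$-set is \emph{good} if $\Stab(x)\cap K\in\mathcal D$, where $\Stab(x)$ is its stabiliser. The \emph{value} of the test is the supremum, over all $F$-sets, of the proportion of good points. The next result underlies the refutation of the Aldous--Lyons conjecture.\footnote{In~\cite{BCLV} a test is a probability distribution on finitely many pairs $(K_i,\mathcal D_i)$, and the value is called the sofic value. We merge the pairs of positive probability by requiring a point to pass all of them. This preserves the value $1$ and never increases the value.}

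\begin{proposition}[{\cite[Theorem 7.3]{BCLV} and \cite[Theorem 1.1]{BCV}}]\label{p:al}
From a Turing machine $M$ one can compute a test and a rational $\eta>0$ such that the value of the test is $1$ if $M$ halts, and at most $1-\eta$ otherwise.
\end{proposition}

\section{Main results}

In both theorems the input consists of an $\SEL$ ontology and a query conditional, which is connected by definition.

\begin{thm}\label{t:exact}
\begin{enumerate}
\item[(a)] Entailment of unary query conditionals is \ExpTime-complete.
\item[(b)] For binary query conditionals, $\lo$ is computable and belongs to $\{0,0.5,1\}$.
\item[(c)] Entailment of binary query conditionals is undecidable, even for the fixed interval $[0,0.75]$.
\end{enumerate}
\end{thm}

An algorithm \emph{separates} two cases if it says which one holds on every input for which one of them does.

\begin{thm}\label{t:gap}
For binary query conditionals the following hold.
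\begin{enumerate}
\item[(a)] There is an algorithm that, given also a rational $\delta>0$, separates $\err\le\delta$ from $\err\ge4\sqrt\delta$.
\item[(b)] For every $\alpha\in(1/2,1)$ there is $\delta_0>0$ such that, for each fixed $\delta\in(0,\delta_0)$, no algorithm separates $\err\le\delta$ from $\err\ge\delta^\alpha$.
\end{enumerate}
\end{thm}

Both negative results hold already when $p$ is one atom $r(x,y)$, the graph of $q$ is a path with some loops, and the ontology uses only the numbers $0$ and $0.5$. Proposition~\ref{p:al} is needed only for Theorem~\ref{t:gap}(b).

The idea is to turn confidence into an eigenvalue. Replace each vertex $u$ of a bipartite graph $\Gamma$ by $f(u)$ copies. We arrange that the edges are the hits and that pairs of copies of one vertex are the misses. This gives $\frac12f^TA_\Gamma f$ hits and $\|f\|^2$ misses, so the best ratio is $\rho(\Gamma)/2$. Moreover, we can make the ends of selected walks a miss. When maximising the ratio we may then assume that these ends coincide, although $\SEL$ cannot express equality.

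A \emph{pattern system} $\Pat$ consists of a finite set of colours, each either \emph{left} or \emph{right}, and finite sets of \emph{forbidden} and \emph{closing} words. These are non-empty words in which left and right colours alternate, and closing words have odd length. A \emph{$\Pat$-graph} is a finite simple vertex-coloured graph in which
\begin{itemize}
\item every edge joins a left vertex to a right vertex,
\item no walk spells a forbidden word, and
\item every walk that spells a closing word ends where it starts.
\end{itemize}
We may assume that the reverse of a closing word is closing. Let $\sigma(\Pat)$ be the supremum of the spectral radii of non-empty $\Pat$-graphs, or $0$ if there are none.

We now define an ontology $\Ont_\Pat$. It has a concept name $V$, a name $A_c$ for each colour $c$, and a name $P_w$ for each non-empty prefix $w$ of a forbidden word. Each $A_c$ and $P_w$ receives a complement by Fact~\ref{f:half}. We then add $(C\mid\top)[0,0]$, which says that $C$ is empty, for the following concepts $C$:
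\begin{align*}
&V\sqcap\bar A_{c_1}\sqcap\dots\sqcap\bar A_{c_m} &&\text{where $c_1,\dots,c_m$ are all the colours,}\\
&V\sqcap A_c\sqcap A_{c'} &&\text{for } c\ne c',\\
&V\sqcap A_c\sqcap\exists r.(V\sqcap A_{c'}) &&\text{unless $c$ is left and $c'$ is right,}\\
&V\sqcap A_c\sqcap\bar P_c &&\text{for one-letter prefixes } c,\\
&V\sqcap P_w\sqcap\exists r.(V\sqcap A_c\sqcap\bar P_{wc}) &&\text{for longer prefixes $wc$ with $c$ right,}\\
&V\sqcap A_c\sqcap\bar P_{wc}\sqcap\exists r.(V\sqcap P_w) &&\text{for longer prefixes $wc$ with $c$ left,}\\
&V\sqcap P_w &&\text{for forbidden } w.
\end{align*}
In any model, $r$ makes $V$ a coloured graph with edges directed from left to right. By induction on $w$, a walk spelling a prefix $w$ ends in $P_w$. Hence no walk in this graph spells a forbidden word.

Next we define the query. For a closing word $c_0\dots c_k$ with $k>0$, take the CQ with answer variables $z_0,z_k$, the atoms $A_{c_i}(z_i)$, and an $r$-atom between each $z_i$ and $z_{i+1}$, directed from left to right. List these CQs as $Q_1,\dots,Q_{n-1}$, and let $Q_n(z,z'):=r(z,z')$. With a second role $s$, put
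\begin{align*}
g(x)&:=V(x)\wedge s(x,x)\wedge\exists z\,\bigl(s(x,z)\wedge r(z,z)\wedge\textstyle\bigwedge_cA_c(z)\bigr),\\
\hat Q_i(x,y)&:=\exists z,z'\,\bigl(s(x,z)\wedge Q_i(z,z')\wedge s(y,z')\bigr),\\
q_\Pat(x,y)&:=g(x)\wedge g(y)\wedge(\hat Q_1\circ\dots\circ\hat Q_n)(x,y),
\end{align*}
where $\circ$ is composition of relations, read from left to right. The witness $z$ in $g$ allows a match to skip any $Q_i$. This is the folklore way of simulating a union inside one CQ. Our query conditional is $(r(x,y)\mid q_\Pat)$.

\subsection{Correctness of the reduction}

\begin{lemma}[Spectral lemma]\label{l:spec}
For $\Ont_\Pat$ and $(r(x,y)\mid q_\Pat)$ we have $\err=2/(\sigma(\Pat)+2)$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(\Pat)$. We first prove $\err\le2/(\sigma+2)$. Take a non-empty $\Pat$-graph $\Gamma$ and a positive integer $f(u)$ for each vertex $u$. Build an interpretation as follows.
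\begin{enumerate}
\item Create $f(u)$ copies of $u$. Put them in $V$, in $A_c$ for the colour $c$ of $u$, and in $P_w$ whenever a walk spelling $w$ ends at $u$. For each edge $uv$ with $u$ left, join every copy of $u$ to every copy of $v$ by $r$.
\item For each copy $a$ add an element $a^*$ that lies in every $A_c$, together with $s(a,a)$, $s(a,a^*)$ and $r(a^*,a^*)$.
\item For each element created so far, add an isolated partner outside $V$ with the opposite membership in every $A_c$ and $P_w$, as in~\cite{Bed21}. Interpret barred names as complements.
\end{enumerate}
This is a model of $\Ont_\Pat$, and the answers to $g$ are the copies. A match of $\hat Q_i$ that starts at a copy $a$ either maps all of $Q_i$ to $a^*$ and returns to $a$, or follows $Q_i$ through copies. For $i<n$ it therefore ends at a copy of the same vertex, since $\Gamma$ is a $\Pat$-graph. So every answer to $q_\Pat$ is an $r$-edge between copies or a pair of copies of one vertex, and all such pairs of the first kind are answers. There are $\frac12f^TA_\Gamma f$ hits and at most $\|f\|^2$ misses. Suitable $f$ bring $f^TA_\Gamma f/\|f\|^2$ arbitrarily close to $\rho(\Gamma)$, which gives the inequality.

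For the converse we may assume $\sigma<\infty$. Let $\I$ be a model with $q_\Pat^\I\ne\emptyset$, and let $\Gamma$ be its coloured graph restricted to $U:=g^\I$. Each $\hat Q_i^\I$ contains the identity on $U$ as well as $Q_i^\I\cap U^2$. Hence the hits correspond exactly to the edges of $\Gamma$. Let $G$ consist of the identity on $U$ and all pairs joined in $\Gamma$ by a walk that spells a closing word. The relation $G$ is symmetric and contained in $q_\Pat^\I$. Its pairs lie within one side of $\Gamma$, so they are misses.

We now use the shifting argument of Motzkin and Straus~\cite{MS65}. Regard $G$ as a 0/1 matrix and maximise
\[
\Phi(f):=f^T(A_\Gamma-\sigma G)f
\]
over probability vectors on $U$. Choose a maximiser $f$ with minimal support. Suppose that the support contains distinct $u,v$ with $(u,v)\in G$. The difference $e$ of their unit vectors satisfies $e^TA_\Gamma e=e^TGe=0$. Thus $\Phi(f+te)$ is affine in $t$, and it is constant because $t=0$ is a local maximum. Varying $t$ until the weight of $u$ vanishes contradicts minimality.

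So $G$ is the identity on the support of $f$, and this support induces a $\Pat$-graph. It follows that $\Phi(f)\le0$. Then $\Phi$ is non-positive at the uniform vector too, which means that $\Gamma$ has at most $\sigma|G|/2$ edges. Hence $\conf(\I)\le\sigma/(\sigma+2)$.
\end{proof}

For example, take a left colour $a$, right colours $b,c$ and the closing words $aba$, $aca$, $bab$, $cac$. The largest connected $\Pat$-graph is a path on three vertices, so $\sigma(\Pat)=\sqrt2$ and $\up=\sqrt2-1$. Tight bounds can thus be irrational.

\subsection{Undecidability}

By Lemma~\ref{l:spec}, the interval $[0,0.75]$ is entailed iff $\sigma(\Pat)\le6$. Theorem~\ref{t:exact}(c) therefore follows from Proposition~\ref{p:tile} and the next lemma.

\begin{lemma}
From a finite set of tiles one can compute a pattern system $\Pat$ such that $\sigma(\Pat)>6$ iff the tiles have a solution.
\end{lemma}

\begin{proof}
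A \emph{cell colour} is a triple $(t,i,j)$ with $t$ a tile and $i,j\in\mathbb Z_4$. It is left iff $i+j$ is even. It has its own \emph{leaf colours} on the opposite side, namely:
\begin{itemize}
\item $6$ in all cases;
\item $12$ more for each of the east and north sides of $t$ that is labelled $\#$;
\item $3$ more for each of the west and south sides that is labelled $\#$;
\item one more if the west and south sides are both labelled $\#$, in which case we call the cell an \emph{origin}.
\end{itemize}
A cell $(t',i+1,j)$ may be an east neighbour of $(t,i,j)$ if the touching sides carry the same label other than $\#$, and $t,t'$ agree on which of their north and south sides are labelled $\#$. North neighbours are defined symmetrically. Two-letter forbidden words exclude all edges other than these and those between a cell and its own leaf colours. Closing words of length $3$ and $5$ express the following:
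\begin{itemize}
\item a cell has at most one neighbour in each of the four directions and at most one leaf of each colour;
\item a leaf has at most one neighbour;
\item going east and then north gives the same cell as going north and then east, when both are possible.
\end{itemize}

Suppose that there is a solution. Take its grid with all leaves attached. Give the cell in position $(i,j)$ the weight $2^{i+j}$, and give each leaf one sixth of the weight of its cell. The extra leaves on the boundary exactly replace the absent neighbours. So for this vector $f$ we have $(A_\Gamma f)(u)=6f(u)$ at all vertices except the origin, where the left side is larger. Hence $\rho(\Gamma)>6$.

Now suppose that there is no solution. Let $\Gamma$ be any $\Pat$-graph and $f$ any vector on it. An \emph{exit} is an east or north side of a cell that is not labelled $\#$. For an exit $e$ of $u$ that leads to a neighbour $v$, put $\nabla(e):=f(u)-f(v)/2$. If that neighbour is missing, we read $f(v)$ as $0$. For exits and for leaves $a$ of $u$, respectively, we have
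\[
2f(u)f(v)=2f(u)^2+\tfrac12f(v)^2-2\nabla(e)^2,\qquad 2f(u)f(a)\le\tfrac16f(u)^2+6f(a)^2.
\]
Sum these over all exits and leaf edges. The coefficient of $f(u)^2$ at a cell is at most $2+2+\frac12+\frac12+1=6$, plus $\frac16$ at an origin. Thus
\begin{equation}\label{e:ground}
f^TA_\Gamma f\le6\|f\|^2+\tfrac16\sum_{\text{origins }o}f(o)^2-2\sum_{\text{exits }e}\nabla(e)^2.
\end{equation}

Fix an origin $o$. Let $u_{i,j}$ be the cell reached from $o$ by $i$ steps east and then $j$ steps north, if it exists. We claim that one of these walks can be continued forever, or some $u_{i,j}$ has an exit with a missing neighbour. Otherwise the bottom row and all the columns end at a label $\#$. By induction on $j$, the agreement on $\#$ and the commutation rule show that adjacent columns have equal height and that $u_{i+1,j}$ is the east neighbour of $u_{i,j}$. The tiles of these cells would then form a solution.

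The claim gives a sequence of exits $e_0,e_1,\dots$ that is infinite or ends with a missing neighbour. In both cases $f(o)=\sum_n2^{-n}\nabla(e_n)$ by telescoping, so $f(o)^2\le2\sum_n2^{-n}\nabla(e_n)^2$ by Cauchy--Schwarz. West and south neighbours are unique, so a given exit serves as $e_n$ for at most $n+1$ origins. Therefore
\[
\sum_of(o)^2\le2\sum_{n\ge0}(n+1)2^{-n}\sum_e\nabla(e)^2=8\sum_e\nabla(e)^2 .
\]
By~\eqref{e:ground} we get $\rho(\Gamma)\le6$.
\end{proof}

\subsection{Inapproximability}

Fix a test and a rational $\eta>0$. Call the test \emph{failing} if its value is at most $1-\eta$. We turn this small gap into a spectral gap, amplify it, and describe the resulting graphs by a pattern system. All constructions are computable from the test and $\eta$, whether or not the test is failing.

Let $B_t$ be the set of elements of $F$ of length at most $t$. A \emph{guarded word} is a sequence $\pi=(g_1,\dots,g_n)$ in $F$, with product $\bar\pi=g_1\cdots g_n$. On an $F$-set it acts as the partial injection $x\mapsto x\bar\pi$, defined iff $xg_1\cdots g_i$ is good for all $0\le i\le n$. We identify $\pi$ with the 0/1 matrix of this map, so that concatenation is matrix multiplication.

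\begin{lemma}\label{l:cheeger}
Given a rational $\gamma>0$, one can compute guarded words $\pi_1,\dots,\pi_m$ whose average has norm at most $\gamma$ on every $F$-set, provided that the test is failing.
\end{lemma}

\begin{proof}
We follow the usual proof of Cheeger's inequality. Take a ball $B=B_t$ containing $K$, and let $Y$ be a non-empty set of good points. Restrict each generator to a partial injection of $Y$ and extend it to a permutation of $Y$. In this new $F$-set, every point $y$ that satisfied $yB\subseteq Y$ is still good. As the test is failing, at least $\eta|Y|$ points $y\in Y$ have $yB\not\subseteq Y$. Thus
\[
\sum_{w\in B}\sum_x|1_Y(x)-1_Y(xw)|\ge\eta|Y|.
\]
Let $f\ge0$ be a unit vector supported on good points, and put $f_w(x):=f(xw)$. Integrating over the level sets of $f^2$ yields some $w\in B$ with
\[
\eta/|B|\le\sum_x|f(x)^2-f_w(x)^2|\le2\|f-f_w\|.
\]
Hence $f^Tf_w\le1-\eta^2/(8|B|^2)$. The average $R$ of the guarded words $(w)$ with $w\in B$ is symmetric, non-negative and supported on good points. So $\|R\|\le1-\eta^2/(8|B|^3)$. A sufficiently high power of $R$ is the required average.
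\end{proof}

A \emph{scheme} is a finite simple bipartite graph with a guarded word on each edge. Its \emph{lift} to an $F$-set $X$ has the vertices $(x,j)$, where $x\in X$ and $j$ is a vertex of the scheme. An edge from a left vertex $j$ to a right vertex $j'$ with label $\pi$ gives the edges from $(x,j)$ to $(x\bar\pi,j')$, for all $x$ at which $\pi$ is defined. Let $\tau$ be the supremum of the spectral radii of the lifts.

The number $m$ in Lemma~\ref{l:cheeger} depends on the test, but we need a degree that does not. We adapt the multi-step zig-zag product of Ben-Aroya and Ta-Shma~\cite{BT11}; see~\cite{JMRW22} for amplification of this kind for operators.

\begin{lemma}\label{l:amp}
Given $k\ge2$ and an even $d\ge4$, one can compute a scheme with $\tau\ge d^k$ if the test has value $1$, and $\tau\le(k+2)2^{k-1}d^{(k+1)/2}$ if it is failing.
\end{lemma}

\begin{proof}
Put $\lambda:=2/\sqrt d\le1$ and $\gamma:=d^{-k}/k^2$. Take $\pi_1,\dots,\pi_m$ from Lemma~\ref{l:cheeger}, and permutations $h_1,\dots,h_d$ of $J=\{1,\dots,N\}$ from Proposition~\ref{p:fried}. For $j\in J$ and $a\in\{1,\dots,d\}^k$, write $j_t:=jh_{a_1}\cdots h_{a_t}$.

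Choose maps $i_1,\dots,i_{k-1}\colon J\to\{1,\dots,m\}$ with the following property. For each $a$, as $j$ ranges uniformly over $J$, the distribution of
$(i_1(j_1),\dots,i_{k-1}(j_{k-1}))$
is within $\ell^1$-distance $\gamma$ of the uniform one. For random maps and fixed $a$, these $N$ tuples are independent and uniform. So suitable maps exist for large $N$ by the law of large numbers. We find $N$, the permutations and the maps by exhaustive search.

Take two copies of $J$. For each pair $(j,a)$, join $j$ on the left to $j_k$ on the right by an edge labelled $\pi_{i_1(j_1)}\cdots\pi_{i_{k-1}(j_{k-1})}$. We allow parallel edges for the moment. The left-to-right adjacency matrix of a lift is $d^kT$, where
\[
T=HW_1HW_2\cdots W_{k-1}H.
\]
Here $H$ and $E$ act on the second coordinate of $X\times J$, and $W_t$ acts on $X\times\{j\}$ as $\pi_{i_t(j)}$.

Suppose that the test is failing. Write each $H$ as $E+(H-E)$ and expand. All factors have norm at most $1$. The terms with at most one $E$ have total norm at most $\lambda^k+k\lambda^{k-1}$. The terms whose first and last $E$ are in positions $t<t'$ add up to a single product that contains
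\[
EW_tH\cdots HW_{t'-1}E.
\]
This factor is the tensor product of $E$ with the average, over $j$ and $a$, of $\pi_{i_t(j_t)}\cdots\pi_{i_{t'-1}(j_{t'-1})}$. That average is within $\gamma$ of $(\frac1m\sum_i\pi_i)^{t'-t}$, so its norm is at most $2\gamma$. Altogether
\[
\|T\|\le\lambda^k+k\lambda^{k-1}+k^2\gamma\le(k+2)\lambda^{k-1},
\]
which gives the stated bound.

To remove parallel edges, number the sequences $a$ by $\mathbb Z_{d^k}$. Replace $J$ by $J\times\mathbb Z_{d^k}$, and replace the edge $(j,a)$ by the edges from $(j,b)$ to $(j_k,b+a)$. The bound persists: replacing a vector by its norms along the new coordinate preserves its length and, by Cauchy--Schwarz, does not decrease the quadratic form.

Finally, the scheme is $d^k$-regular. If the test has value $1$, there are $F$-sets in which every label is defined on an arbitrarily large proportion of the points. The average degrees of their lifts tend to $d^k$, so $\tau\ge d^k$.
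\end{proof}

A pattern system inspects only walks of bounded length, so its graphs need not embed into lifts. We show that they do after a deletion that costs at most half of the spectral radius.

\begin{lemma}[Rounding lemma]\label{l:round}
From a scheme one can compute a pattern system $\Pat$ with $\tau\le\sigma(\Pat)\le2\tau$.
\end{lemma}

\begin{proof}
Let the scheme have $n$ vertices. Choose $\ell$ so that $B_\ell$ contains $\bar\pi$ and $gKg^{-1}$ for every label $\pi$ and every product $g$ of a prefix of $\pi$, including the empty one. Say that $Z\subseteq B_\ell$ \emph{admits} $\pi$ if $\{w\in K: gwg^{-1}\in Z\}\in\mathcal D$ for all these $g$. Then $\pi$ is defined at $x$ iff $\Stab(x)\cap B_\ell$ admits $\pi$. Put
\[
T:=4n|B_\ell|^2,\qquad L:=n|B_{\ell+T}|.
\]

A colour is a triple $(j,Z,\chi)$, where $j$ is a vertex of the scheme, $Z=Z^{-1}\subseteq B_\ell$ and $1\le\chi\le|B_\ell|$. Its side is that of $j$. Our first requirement is:
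\begin{enumerate}
\item[(R1)] Every edge lies over an edge of the scheme whose label is admitted by the set $Z$ of the left end.
\end{enumerate}
A \emph{move} either crosses an edge with label $\pi$, with value $\bar\pi$ from left to right and $\bar\pi^{-1}$ backwards, or stays at a vertex $u$, with any value in $Z(u)$. A \emph{route} is a sequence of at most $L$ consecutive moves. Its value is the product of their values. We further require:
\begin{enumerate}
\item[(R2)] If a route from $u$ to $v$ has value $1$ and $j(u)=j(v)$, then $u=v$.
\item[(R3)] If a route from $u$ to $v$ has value $g\in B_\ell$ and $\chi(u)=\chi(v)$, then $g\in Z(u)$.
\end{enumerate}
The values of the routes along a walk can be computed from the word that it spells. Hence (R1) and (R3) amount to finitely many forbidden words, and (R2) to finitely many closing words. This defines $\Pat$.

In a lift, give $(x,j)$ the colour $(j,\Stab(x)\cap B_\ell,\chi(x))$, where $\chi$ is chosen greedily so that $\chi(x)\ne\chi(xg)$ whenever $g\in B_\ell$ and $xg\ne x$. A route of value $g$ leads from a vertex over $x$ to a vertex over $xg$. So (R1)--(R3) hold, and $\tau\le\sigma(\Pat)$.

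Conversely, let $\Gamma$ be a $\Pat$-graph with vertex set $U$ and at least one edge. For $\ell\le t\le\ell+T$, define a graph on $U\times B_t$ by joining $(u,w)$ to $(v,g^{-1}w)$ whenever a move of value $g$ leads from $u$ to $v$. Write $\approx_t$ for connectivity in this graph. A path from $(u,w)$ to $(v,w')$ gives moves whose values multiply to $ww'^{-1}$.

\emph{The map $(u,w)\mapsto(j(u),w)$ is injective on each $\approx_t$-class.} Otherwise, take a shortest path between two distinct vertices with the same image. All its vertices before the last have different images, so its length is at most $n|B_t|\le L$. It gives a route of value $1$ that contradicts (R2). In particular, each class has at most $L$ elements, and at most $n|B_\ell|$ of them lie in $U\times B_\ell$.

Call $u$ \emph{stable at $t$} if, for every $w\in B_\ell$, the classes of $(u,w)$ under $\approx_t$ and $\approx_{t+1}$ have the same intersection with $U\times B_\ell$. These intersections grow with $t$. So $u$ is unstable for at most $n|B_\ell|^2=T/4$ of the $T$ values $\ell\le t<\ell+T$, and each edge has two stable ends for at least half of them. Take a non-negative unit vector attaining $\rho(\Gamma)$, restrict it to the stable vertices, and average the quadratic form over $t$. We obtain a $t$ whose set $U'$ of stable vertices satisfies $\rho(\Gamma[U'])\ge\rho(\Gamma)/2$.

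It remains to embed $\Gamma[U']$ into a lift. Let $X$ be the quotient of $U'\times B_\ell$ by $\approx_t$, with classes $[u,w]$. For $a\in S$, put $[u,w]a:=[u,wa]$ whenever $w,wa\in B_\ell$. This is well defined. Indeed, if $(u,w)\approx_t(v,w')$, then multiplying a connecting path by $a$ on the right gives $(u,wa)\approx_{t+1}(v,w'a)$, and stability lets us replace $t+1$ by $t$. The same argument with $a^{-1}$ shows injectivity. Extend each of these partial injections to a permutation, which makes $X$ an $F$-set.

With $x_u:=[u,1]$ we have $x_uw=[u,w]$ for all $w\in B_\ell$. The moves that stay at $u$ give $Z(u)\subseteq\Stab(x_u)$. If $g\in B_\ell$ fixes $x_u$, then $(u,g)\approx_t(u,1)$ yields a route of value $g$ from $u$ to itself, and $g\in Z(u)$ by (R3). Thus $\Stab(x_u)\cap B_\ell=Z(u)$. For an edge of $\Gamma[U']$ from $u$ to $v$ with label $\pi$, (R1) now shows that $\pi$ is defined at $x_u$, and $x_u\bar\pi=[u,\bar\pi]=x_v$. So $u\mapsto(x_u,j(u))$ preserves edges. It is injective by the claim above. Hence $\rho(\Gamma)/2\le\rho(\Gamma[U'])\le\tau$.
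\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gap}(b)]
Choose $k$ with $(k+1)/(2k)<\alpha$. For small $\delta$, let $d$ be the least even integer with $d^k\ge2/\delta$. Given a Turing machine, apply Proposition~\ref{p:al} and then Lemmas~\ref{l:amp}, \ref{l:round} and~\ref{l:spec}. If the machine halts, then $\sigma(\Pat)\ge d^k$ and $\err\le\delta$. Otherwise $\sigma(\Pat)\le(k+2)2^kd^{(k+1)/2}$, so $\err\ge c_k\delta^{(k+1)/(2k)}$ with $c_k>0$ depending only on $k$. This exceeds $\delta^\alpha$ once $\delta$ is small enough. A separating algorithm would therefore decide halting.
\end{proof}

\subsection{Matching algorithms}

\begin{proof}[Proof of Theorem~\ref{t:exact}(a)]
For a fresh name $A$, the conditional $(A(x)\mid A(x))[0,0]$ is entailed iff $\Ont$ is inconsistent. So hardness follows from~\cite{Bed21}.

The \emph{profile} of an element consists of its type and of whether it is a hit, a miss or neither. Proposition~\ref{p:bbr} decides whether a profile occurs in some model of $\Ont$. For a miss, the ABox asserts the type, the atoms of $q$ and a fresh name $M$ at an individual $a$, and the CQ that must fail is $\exists x\,(M(x)\wedge p(x))$. The other two cases are analogous.

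Suppose that $\Ont$ is consistent. By connectedness, a disjoint union $\I_0$ of models realises all profiles that occur. Give each of them a non-negative variable and write down the inequalities of $\Ont$. Every model yields a solution. Conversely, every strictly positive rational solution is realised, up to scaling, by cloning elements of $\I_0$. Such solutions are dense among all solutions, because $\I_0$ supplies one. After normalising the number of answers to $q$ to $1$, the bounds $\lo$ and $\up$ are the optima of linear programs of exponential size.
\end{proof}

From now on $(p\mid q)$ is binary. A type is \emph{feasible} if it occurs in a model of $\Ont$. An interpretation is \emph{feasible} if all its elements have feasible types. Every model is feasible.

\begin{lemma}\label{l:pad}
If $\I$ is feasible and $q^\I\ne\emptyset$, then $\lo\le\conf(\I)\le\up$.
\end{lemma}

\begin{proof}
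For each feasible type $\theta$, fix a model and one of its elements of type $\theta$. Obtain $\mathcal J_\theta$ by adding one clone of every other element. Together with one more element of type $\theta$, it has the type counts of two copies of that model.

Replace each element of $\I$ by $m$ clones, which multiplies the numbers of hits and misses by $m^2$. For each resulting element, of type $\theta$ say, add a disjoint copy of $\mathcal J_\theta$. The type counts show that we obtain a model of $\Ont$. By connectedness, the added parts contribute only $O(m)$ answers and do not affect the others. Let $m\to\infty$.
\end{proof}

\begin{lemma}\label{l:dec}
Given a Boolean combination of statements $p(y_i,y_j)$ and $q(y_i,y_j)$, it is decidable whether some elements of a feasible interpretation satisfy it.
\end{lemma}

\begin{proof}
The feasible types are computable by Proposition~\ref{p:bbr}, and one $\ALC$ inclusion expresses feasibility. Push negations down to the statements. Assert $M_i(y_i)$ for fresh names $M_i$. Replace $\neg q(y_i,y_j)$ by $\neg\exists x,y\,(M_i(x)\wedge M_j(y)\wedge q(x,y))$, and likewise for $p$. This preserves satisfiability, and Proposition~\ref{p:gn} applies.
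\end{proof}

Two elements $u,v$, possibly equal, \emph{conflict} if $(u,v)$ or $(v,u)$ is a miss. They are \emph{linked} if they do not conflict and $(u,v)$ or $(v,u)$ is a hit. A \emph{$t$-star} consists of elements $u,v_1,\dots,v_t$, not necessarily distinct, such that $u$ is linked to every $v_i$, and $v_i,v_j$ do not conflict for $i\ne j$.

\begin{lemma}\label{l:star}
Let $t\ge1$. If some feasible interpretation has a $t$-star, then $\err<2/\sqrt t$. Otherwise $\err\ge1/(2t)$.
\end{lemma}

\begin{proof}
Given a $t$-star, add a group of $\lfloor m\sqrt t\rfloor$ clones of $u$ and, for each $i$, a group of $m$ clones of $v_i$. There are at least $t^{3/2}m^2-O(m)$ hits. A miss lies within one group or involves an old element, so there are at most $2tm^2+O(m)$ misses. Lemma~\ref{l:pad} gives $\err\le2/(2+\sqrt t)$.

Now take a model that has no $t$-star and has $\mu$ misses. Let $N$ be its symmetric relation of linked pairs, and let $c(v)$ be the number of elements that conflict with $v$. Then $\sum_vc(v)\le2\mu$. If $v\in N(u)$, then $v$ conflicts with itself, since otherwise $u,v,\dots,v$ is a $t$-star.

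We apply the Caro--Wei argument (see~\cite{AS16}). Order $N(u)$ at random and keep each element that precedes all others conflicting with it. An element $v$ is kept with probability at least $1/c(v)$, and fewer than $t$ elements are kept. So $\sum_{v\in N(u)}1/c(v)\le t-1$. By symmetry of $N$ and the inequality $z+1/z\ge2$,
\[
|N|\le\sum_{(u,v)\in N}\frac{c(u)}{c(v)}\le(t-1)\sum_uc(u)\le2(t-1)\mu .
\]
A hit outside $N$ is the reverse of a miss. Hence there are at most $(2t-1)\mu$ hits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gap}(a)]
If $\delta>1/16$, the second case cannot occur. Otherwise put $t:=\lceil1/(4\delta)\rceil<1/(2\delta)$, and use Lemma~\ref{l:dec} to look for a $t$-star. By Lemma~\ref{l:star}, $\err<4\sqrt\delta$ if there is one, and $\err>\delta$ if there is none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}(b)]
If no feasible interpretation has a miss, then $\lo=1$. Otherwise let $(a,b)$ be a miss in a feasible $\I$, witnessed by a match $h$ of $q(x,y)$. Take $t$ copies of the atoms of $q$, glued at $x$, and call the copies of the second answer variable $y_1,\dots,y_t$. Give each variable $z$ the concept names of $h(z)$. Attach to it a private copy of $\I$, with role edges from $z$ to the corresponding successors of $h(z)$.

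The natural map from this interpretation to $\I$ is a homomorphism that preserves types. So the interpretation is feasible and each $(x,y_i)$ is a miss. Moreover, $(y_i,x)$ can be a hit only if $(b,a)$ is. For $i\ne j$, the distance between $y_i$ and $y_j$ is twice the distance between $x$ and $y$ in $q$, so $(y_i,y_j)$ is not an answer.

Clone $x,y_1,\dots,y_t$ as in Lemma~\ref{l:star}. Up to $O(m)$, there are at least $t^{3/2}m^2$ misses and at most $(t^{3/2}+2t)m^2$ hits, or at most $2tm^2$ hits if $(b,a)$ is not a hit. Letting $m$ and then $t$ grow, we get $\lo\le0.5$ from Lemma~\ref{l:pad}, and $\lo=0$ if $(b,a)$ is not a hit. If instead the reverse of every miss in every feasible interpretation is a hit, then $\lo\ge0.5$. Lemma~\ref{l:dec} decides which case applies.
\end{proof}

\section{Conclusions}

The \ExpTime-completeness of Statistical $\EL$ extends to entailment of conditionals over connected unary queries. For connected binary queries the tight lower bound remains computable, but the tight upper bound does not, and its distance from $1$ can be approximated with exponent $1/2$ and no better. Our ontologies use proportions only to obtain negation through the gadget of~\cite{Bed21}. Both negative results therefore also hold for classical $\ALC$ ontologies over finite models.

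We leave open whether $\err\le\delta$ can be separated from $\err\ge c\sqrt\delta$ for every constant $c>0$ and all small $\delta$. Our queries also grow with the input, and it would be interesting to know whether one fixed binary conditional suffices for undecidability.

\end{document}
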